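# The Exact Minimax Regret of Grooming a Fraction of the Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the top-$m$ bandit of Ozbay and Kamble, a decision-maker pulls $m$ of $K$ arms in each of $n$ periods and is paid the average of the $m$ largest cumulative rewards. We determine the minimax regret, including its leading constant, when the number of arms is large and a non-vanishing fraction of them is kept. If $m/K\to q\in(0,1)$, the regret is $(\gamma(q)+o(1))\,n^{2/3}$, where $\gamma(q)$ is given by a stopping game for one Brownian motion. Index policies attain this value, and $\gamma(q)\sim(eq)^{-1/3}$ as $q\to0$. If only $r=K-m=o(K)$ arms are discarded, the regret is asymptotic to $\frac rm\big(\frac23n^2\ln\frac Kr\big)^{1/3}$. The lower bound in this case uses many quality levels at once, and it is attained by an explore-then-commit policy whose exploration length is random.

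## 1. Introduction

The classical multi-armed bandit credits a policy with every reward it collects. Ozbay and Kamble (2020) studied a version in which only the arms with the largest totals count. Their motivation is a platform that distributes onboarding jobs among $K$ new workers but has demand for only $m\approx qK$ of them. Ratings earned by the remaining $r=K-m$ workers are wasted.

With $n$ periods of $m$ distinct pulls each, their Theorems 5 and 6 place the minimax regret between

$$
\Omega\big(m^{-1/3}(r/m)^{1/3}n^{2/3}\big)\qquad\text{and}\qquad O\big((r/m)^{1/3}n^{2/3}\sqrt{\log r}\big).
$$

The lower bound requires $K\ge 2m$, and they conjecture that its factor $m^{-1/3}$ can be removed. For a fixed fraction $q\le1/2$, the two bounds differ by a factor $K^{1/3}\sqrt{\log K}$. For $q>1/2$, their lower bound does not apply. We find the exact asymptotics in both cases.

**A fixed fraction.** Suppose that $K,n\to\infty$, at any relative speed, and $m/K\to q\in(0,1)$. Theorems 1 and 2 show that

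$$
\mathrm{Reg}^*=(\gamma(q)+o(1))\,n^{2/3}. \tag{1}
$$

The constant comes from a problem with a single arm. A rule for abandoning that arm has one worst-case regret against keeping it, and another against dropping it at once. Up to normalization, $\gamma(q)$ is the smallest average of these two regrets with weights $q$ and $1-q$.

**The case of few discarded arms.** Suppose that $K/r\to\infty$ and $n/\ln(K/r)\to\infty$. The value $r=1$ is allowed. Theorems 3 and 4 show that

$$
\mathrm{Reg}^*=(1+o(1))\,\frac rm\Big(\frac23\,n^2\ln\frac Kr\Big)^{1/3}. \tag{2}
$$

Thus the dependence on $r/m$ improves from a cube root to nearly linear, and a logarithmic factor is unavoidable.

**Consequences.** The constant in (1) satisfies

$$
\gamma(q)\sim(eq)^{-1/3}\quad(q\to0),\qquad \gamma(q)\sim(1-q)\Big(\frac23\ln\frac1{1-q}\Big)^{1/3}\quad(q\to1). \tag{3}
$$

The conjectured order is therefore correct for every fixed fraction. However, the $m$-ADA-ETC policy of Ozbay and Kamble is not asymptotically minimax. It loses a factor of at least $e^{1/3}\approx1.4$ as $q\to0$, and an unbounded factor as $q\to1$.

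**Organization.** Section 2 gives the model and treats a fixed fraction. Section 3 treats few discarded arms. Section 4 compares the optimum with $m$-ADA-ETC, and Section 5 concludes. All proofs are in the Appendix.

### 1.1. Related literature

The closest work is Ozbay and Kamble (2020), and we know of no published improvement of their bounds. Three other lines of work are relevant.

**Pure exploration.** Zhou et al. (2014) study the selection of $m$ arms with nearly optimal average mean, and Jun et al. (2016) study top-arm identification with batched pulls. Sharp asymptotics for finding one good arm among many are studied by Hassidim et al. (2020) and Gong and Sellke (2023). These problems charge for every sample. Here a sample is costly only if its arm is eventually discarded.

**Sequential testing.** Brownian stopping problems with a sampling cost go back to Chernoff (1961). Adusumilli (2022) finds minimax policies for two treatments when all samples are charged. For small $q$ we use a one-sided form of the test of Wald (1947). Our passage to Brownian motion follows Le Cam's method of limit experiments (van der Vaart, 1998). Trade-offs between worst-case regrets against different actions are studied for the sum objective by Lattimore (2015).

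**Prices and indices.** Decoupling arms by a price is due to Whittle (1988), and Weber and Weiss (1990) analyze it when a fixed fraction of the arms is active. Those works assume known dynamics, whereas our guarantee is worst-case. Our index is a running minimum, like the prevailing charge of Weber (1992) and the descending prices of Kleinberg et al. (2016). Its analysis charges each arm a price determined by the other arms, as in Vickrey (1961).

## 2. Model and the case of a fixed fraction

Arm $i\in[K]$ has an i.i.d. sequence of rewards in $[0,1]$ with law $\nu_i$ and mean $\mu_i$. The sequences are independent. In each of $n$ periods, a policy pulls $m$ distinct arms, where $1\le m<K$, and observes the next reward of each. The total number of pulls is $T=mn$. Let $N_i$ be the number of pulls of arm $i$, and let $Y_i$ be its total reward. Define

$$
\mathrm{Reg}(\pi,\nu)=\frac1m\Big(n\max_{|A|=m}\sum_{i\in A}\mu_i-\mathbb E\max_{|A|=m}\sum_{i\in A}Y_i\Big),\qquad \mathrm{Reg}^*=\inf_\pi\sup_\nu\mathrm{Reg}(\pi,\nu).
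$$

This is the regret in Section 3 of Ozbay and Kamble (2020). We allow randomized policies. Our lower bounds therefore also cover deterministic policies, while our upper bounds use randomization.

For a set $B$ of $r=K-m$ arms, let $\Delta(B)$ be $\sum_{i\in B}\mu_i$ minus the sum of the $r$ smallest means. The loss from discarding $B$ is

$$
\mathcal L(B)=n\Delta(B)+\sum_{j\notin B}\mu_j(n-N_j). \tag{4}
$$

The first term is the cost of discarding the wrong arms. The second is the reward that the kept arms miss while idle. Since there are $mn$ pulls in all,

$$
\sum_{j\notin B}(n-N_j)=\sum_{i\in B}N_i. \tag{5}
$$

**Proposition 1.** *Let $B^*$ be the $r$ arms with the smallest totals, with ties broken by label, and let $\xi=r\sqrt{n\ln(eK/r)/2}$. For every policy, every instance and every random set $B$ of size $r$,*

$$
\mathbb E\mathcal L(B^*)-\xi\le m\,\mathrm{Reg}(\pi,\nu)\le\mathbb E\mathcal L(B)+\xi .
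$$

The proof is in Appendix A.

We now define the one-armed game. Under $\mathbb P_\theta$, let $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion. A *rule* is a randomized stopping time $\tau\in[0,\infty]$ for $X$. A finite value means that the arm is abandoned at that time, and $\tau=\infty$ means that it is kept. Put

$$
f_\tau(\theta)=\mathbb E_\theta\big[(\tau+\theta)\mathbf 1\{\tau<\infty\}\big].
$$

Keeping the arm has loss $0$, and dropping it at once has loss $\theta$. Define

$$
c(q)=\inf_\tau\Big\{q\sup_{\theta\in\mathbb R}f_\tau(\theta)+(1-q)\sup_{\theta\in\mathbb R}\big(f_\tau(\theta)-\theta\big)\Big\},\qquad \gamma(q)=\Big(\frac4{27}\Big)^{1/3}\frac{c(q)}q. \tag{6}
$$

Both suprema are nonnegative, since $f_\tau(0)\ge0$. Both are finite for the rule that stops at time $1$ if $X_1<0$ and otherwise never stops. Hence $c$ is finite and nonnegative. It is concave, being an infimum of affine functions.

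Throughout, we write

$$
\delta=\Big(\frac4{27n}\Big)^{1/3}.
$$

Informally, an arm of mean $\mu$ costs $\mu$ per wasted pull and has variance at most $\mu(1-\mu)$. The product of these is largest at $\mu=2/3$, where it equals $4/27$.

### 2.1. Lower Bound

**Theorem 1.** *If $K,n\to\infty$ and $m/K\to q\in(0,1)$, then $\mathrm{Reg}^*\ge(\gamma(q)-o(1))\,n^{2/3}$.*

The proof is in Appendix B.1. It draws independent Bernoulli arms with means $2/3+\theta_i\delta$. Seen from one arm, any policy is then a stopping rule, with the other arms supplying its randomness. The minimax theorem turns these prior-dependent rules into a single rule, whose limit is admissible in (6).

### 2.2. The Boundary Index Policy (B-INDEX)

For $b\in[-\infty,\infty]^J$ and a step $\varepsilon>0$, the *boundary rule* $\tau_b$ stops at the first time $j\varepsilon$, $1\le j\le J$, at which $X_{j\varepsilon}\le b_j$. If there is no such time, it never stops.

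**Lemma 1.** *Let $\varepsilon,D>0$ and $J=\lceil D/\varepsilon\rceil$. There is a distribution of $b$ such that, with $f=\mathbb E_bf_{\tau_b}$, the numbers*

$$
\beta=\max_{|\theta|\le D}f(\theta),\qquad \alpha=\max_{|\theta|\le D}\big(f(\theta)-\theta\big)
$$

*satisfy $q\beta+(1-q)\alpha\le c(q)+2\varepsilon$.*

The policy converts such a boundary into an index. Roughly, the index of an arm is the lowest price $\lambda$ at which the rule, applied to its rewards minus $\lambda$, would already have stopped.

> **Algorithm 1: B-INDEX.**
>
> **Input:** $\varepsilon\in(0,1]$. Set $M=24/\varepsilon^2$, $D=2M$, $J=\lceil D/\varepsilon\rceil$ and $t_0=\lceil\varepsilon n\delta\rceil$.
>
> **Define** the index of arm $i$ as follows, using independent randomness for each arm.
>
> 1. *Pilot.* The index is $+\infty$ until the arm has been pulled $t_0$ times. Let $u_i$ and $\hat v_i$ be the mean and variance of the empirical distribution of those rewards. Put $w_i=\max(u_i,1/2)$ and $z_i=u_i+\delta Z_i$, where $Z_i$ is standard normal. The index becomes $I_{i,0}=z_i+M\delta$.
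> 2. *Blocks.* Draw $b$ as in Lemma 1. Add independent centered normal noise of variance $4/(27w_i)-\hat v_i+\delta$ to each later observation. Group the observations into blocks of length $\ell_i=\lceil\varepsilon n\delta/w_i\rceil$, and let $\bar y_{ij}$ be their average over the first $j$ blocks. After block $j\le J$, the index becomes
> $$I_{i,j}=\max\Big\{z_i-M\delta,\ \min\Big(I_{i,j-1},\ \bar y_{ij}-\frac{\delta b_j}{j\varepsilon}\Big)\Big\}.$$
> 3. *Freeze.* After block $J$, the index remains at $I_i=I_{i,J}$.
>
> **Procedure:** In each period, pull the $m$ arms with the largest current indices, breaking ties by label.

The noise variance is positive because $\hat v_i\le u_i(1-u_i)\le w_i(1-w_i)\le4/(27w_i)$.

**Theorem 2 (B-INDEX performance).** *Fix $\varepsilon\in(0,1]$. If $K,n\to\infty$ and $m/K\to q\in(0,1)$, then*

$$
\sup_\nu m\,\mathrm{Reg}(\text{B-INDEX},\nu)\le\big(c(q)+5\varepsilon+o(1)\big)Kn\delta .
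$$

Lemma 1 and Theorem 2 are proved in Appendix C.1. Since $\varepsilon$ is arbitrary, Theorems 1 and 2 give (1).

## 3. The Case of $K-m=o(K)$

In this section we put

$$
L=\ln\frac Kr,\qquad V=\Big(\frac{2L}{3n}\Big)^{1/3},
$$

and assume that $L\to\infty$ and $n/L\to\infty$. Then $V\to0$, $nV\to\infty$ and $\xi=o(rnV)$. Formula (2) says that each discarded arm costs $nV$.

### 3.1. Lower Bound

**Theorem 3.** *Under these assumptions, $m\,\mathrm{Reg}^*\ge(1-o(1))\,rnV$.*

The proof is in Appendix B.2. Informally, for each $x\in[0,1]$ the hard instance has about

$$
r\exp\Big(L\big(1-(1-x)^{3/2}\big)^2\Big)
$$

arms of mean $2/3+xV$. Worse arms are rarer. The frequencies are chosen so that singling out an arm at level $x$ from the slightly better arms takes about $\frac32nV(1-x)$ pulls of that arm. Discarding it then costs $nV(1-x)$ in wasted pulls and $nVx$ in selection error. The total is $nV$ at every level.

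### 3.2. Random-Length Explore-then-Commit (RL-ETC)

The construction above makes a whole range of exploration lengths equally good. The matching policy randomizes over that range.

> **Algorithm 2: RL-ETC.**
>
> **Input:** an integer $h\ge2$. Set $t_0=\lceil3nV/(2h^2)\rceil$.
>
> 1. *Pilot.* Use $2t_0$ periods to obtain $t_0$ rewards from every arm. Let $P$ be the $hr$ arms with the lowest averages, and split $P$ into $h$ groups of size $r$.
> 2. *Explore.* Draw $\kappa$ uniformly from $\{1,\dots,h\}$. Run $\omega=h\lceil\kappa^2t_0/(h-1)\rceil$ periods, leaving the $h$ groups idle in turn. Every arm gets at least $\kappa^2t_0$ new rewards.
> 3. *Commit.* Let $B$ be the $r$ arms with the lowest averages over their first $\kappa^2t_0$ new rewards. Pull the other arms until the end.

The schedule is eventually feasible, since $r/K\to0$ and $2t_0+\omega=O(nV)=o(n)$.

**Theorem 4 (RL-ETC performance).** *There is an absolute constant $C$ such that, for each fixed $h\ge2$,*

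$$
\sup_\nu m\,\mathrm{Reg}(\text{RL-ETC},\nu)\le\big(1+C/h+o(1)\big)\,rnV .
$$

The proof is in Appendix C.2. Its main step shows that no instance is hard at all exploration lengths together: the selection errors at the lengths $t_0,4t_0,9t_0,\dots$ are bounded by a telescoping sum. Theorems 3 and 4 give (2).

## 4. Comparison with $m$-ADA-ETC

**Proposition 2.** *The function $\gamma$ is positive on $(0,1)$ and satisfies (3).*

**Proposition 3.** *If $K\lceil(T/r)^{2/3}\rceil\le T$, the worst-case regret of $m$-ADA-ETC is at least $(r/m)^{1/3}n^{2/3}$.*

Both are proved in Appendix D. For a fixed fraction $q$, the worst-case regret of $m$-ADA-ETC therefore exceeds the optimum by an asymptotic factor of at least

$$
\frac{((1-q)/q)^{1/3}}{\gamma(q)}.
$$

This ratio tends to $e^{1/3}$ as $q\to0$. As $q\to1$, it is asymptotic to $(1-q)^{-2/3}\big(\frac23\ln\frac1{1-q}\big)^{-1/3}$.

## 5. Discussion and Conclusion

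When a non-vanishing fraction of many arms is kept, formulas (1) and (2) leave only lower-order terms of the worst-case regret to be improved. The results are asymptotic, and we make no claim about the performance of the two policies at short horizons.

**Future directions.**

1. **Interior fractions.** We have no closed form for $\gamma(q)$ at a fixed $q$. It would be useful to compute the optimal boundary in (6).
2. **Bounded $m$.** The first limit in (3) lets $K\to\infty$ before $q\to0$. It does not determine the constant for the max objective, $m=1$.
3. **Deterministic policies.** We do not know whether they attain the same constants.

## Appendix A. Establishing the regret decomposition

All error terms below are uniform over bandit instances. They may depend on the fixed parameters $\varepsilon$ and $h$ unless stated otherwise. Besides standard inequalities and limit theorems, we use two published results.

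**Minimax theorem** (Glicksberg, 1952). A zero-sum game with compact metric strategy spaces and a continuous payoff has a saddle point in mixed strategies.

**Gaussian coupling** (a special case of Sakhanenko, 1984). There is an absolute constant $a_0>0$ with the following property. A sum of $t$ i.i.d. variables in $[0,1]$, with mean $\mu$ and variance $\sigma^2$, can be realized as $t\mu+\sigma\sqrt t\,Z+e$, where $Z$ is standard normal and $\mathbb E\exp(a_0|e|)\le1+t$.

*Proof of Proposition 1.* Write $\Xi(B)=\sum_{i\in B}(Y_i-\mu_iN_i)$. For a fixed $B$ of size $r$, Hoeffding's lemma, applied period by period, gives $\mathbb Ee^{x\Xi(B)}\le e^{x^2rn/8}$ for all real $x$. The sub-Gaussian maximal inequality then gives, for either sign,

$$
\mathbb E\max_{|B|=r}\big(\pm\Xi(B)\big)\le\sqrt{\frac{rn}2\ln\binom Kr}\le\xi .
$$

For every $B$ of size $r$,

$$
n\max_{|A|=m}\sum_{i\in A}\mu_i-\sum_{j\notin B}Y_j=\mathcal L(B)+\Xi(B)-\Xi([K]).
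$$

The left side is minimized by $B^*$, where its expectation is $m\,\mathrm{Reg}(\pi,\nu)$. Since $\mathbb E\,\Xi([K])=0$, both inequalities follow. ∎

## Appendix B. Proofs of Lower Bounds

Both proofs use the following observation. Fix the policy's randomness and the reward sequences of all arms except $i$. Then

$$
\{i\in B^*,\ N_i\le t\}\ \text{ is determined by the first $t$ rewards of arm $i$.} \tag{7}
$$

Indeed, we can run the policy until it either asks for reward $t+1$ of arm $i$ or finishes. In the first case the event fails. In the second, all totals are known.

### B.1. Proof of Theorem 1

Let $D=\min(K,1/\delta)^{1/4}$ and $s=n\delta/(2/3-D\delta)$. Then $D\to\infty$, $D/\sqrt K\to0$ and $s\delta^2\to2/9$. Write $q_K=m/K$.

An arm with parameter $\theta\in[-D,D]$ has Bernoulli rewards of mean $2/3+\theta\delta$. For a stopping time $\rho\in\{0,\dots,n\}\cup\{\infty\}$ of its reward sequence, define

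$$
f^K_\rho(\theta)=\mathbb E_\theta\big[(\rho/s+\theta)\mathbf 1\{\rho<\infty\}\big],\qquad g_\rho(\theta,\theta')=q_Kf^K_\rho(\theta)+(1-q_K)\big(f^K_\rho(\theta')-\theta'\big).
$$

There are finitely many nonrandomized stopping times of this kind.

**Reduction to one arm.** Let $\Gamma$ be any law of $(\theta,\theta')$ on $[-D,D]^2$. Mark each arm independently with probability $1-q_K$. Independently across arms, draw the parameter $\theta_i$ from the second marginal of $\Gamma$ if arm $i$ is marked, and from the first marginal otherwise.

If $r'$ arms are marked, the sum of the $r$ smallest parameters is at most the sum of the marked parameters plus $D|r'-r|$. Also, $\mathbb E|r'-r|\le\sqrt K$. Every mean is at least $2/3-D\delta$, so (4) and (5) give

$$
\frac{\mathbb E\mathcal L(B^*)}{n\delta}\ge\sum_{i=1}^K\mathbb E\big[(N_i/s+\theta_i)\mathbf 1\{i\in B^*\}\big]-r\,\mathbb E_\Gamma\theta'-D\sqrt K .
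$$

Let $\rho_i=N_i$ if $i\in B^*$, and let $\rho_i=\infty$ otherwise. By (7), $\rho_i$ is a stopping time for arm $i$, randomized by data independent of that arm. The right side is therefore at least $K\min_\rho\mathbb E_\Gamma g_\rho-D\sqrt K$.

Since $\xi\le K\sqrt n=o(Kn\delta)$, Proposition 1 gives

$$
\min_\rho\mathbb E_\Gamma g_\rho\le\frac{m\,\mathrm{Reg}^*}{Kn\delta}+o(1),
$$

uniformly in $\Gamma$. By the minimax theorem, there is a randomized stopping time $\rho$ such that

$$
g_\rho(\theta,\theta')\le\frac{m\,\mathrm{Reg}^*}{Kn\delta}+o(1)\qquad\text{for all }|\theta|,|\theta'|\le D. \tag{8}
$$

**Passage to the limit.** Pass to a subsequence on which $m\,\mathrm{Reg}^*/(Kn\delta)$ tends to its limit inferior $c_0$, which we may assume is finite. Fix $\eta>0$, and let $\tau_K$ be $\rho/s$ rounded up to a multiple of $\eta$. Denote the arm's rewards by $U_1,U_2,\dots$, and put

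$$
X^K_t=\frac1{s\delta}\sum_{k\le st}\Big(U_k-\frac23\Big).
$$

Under $\theta=0$, the sequence $(X^K_{j\eta})_{j\ge1}$ converges in law to Brownian motion on the grid. The set $\{0,\eta,2\eta,\dots,\infty\}$ is compact. Hence, along a further subsequence, $((X^K_{j\eta})_j,\tau_K)$ converges in law to a pair $((X_{j\eta})_j,\tau)$.

For each $j$, the increments of $X^K$ after time $j\eta$ are independent of its past together with the indicator of $\{\tau_K=j\eta\}$. This independence passes to the limit. So the conditional probability of $\{\tau=j\eta\}$, given the whole sequence, depends only on $X_\eta,\dots,X_{j\eta}$. These probabilities define a rule, which we also call $\tau$.

Fix $\theta$ and a grid time $H\ge|\theta|$. By Taylor expansion, the likelihood ratio of parameter $\theta$ to parameter $0$ for the first $\lfloor sH\rfloor$ rewards is

$$
\exp\big((\theta+o(1))X^K_H-\theta^2H/2+o(1)\big).
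$$

Its second moment is $(1+\frac92\theta^2\delta^2)^{\lfloor sH\rfloor}=O(1)$, so it is uniformly integrable. Stopping after time $H$ has nonnegative loss. Therefore

$$
f^K_\rho(\theta)+\eta\ \ge\ \mathbb E_\theta\big[(\tau_K+\theta)\mathbf 1\{\tau_K\le H\}\big]\ \longrightarrow\ \mathbb E_\theta\big[(\tau+\theta)\mathbf 1\{\tau\le H\}\big].
$$

Letting $H\to\infty$ gives $f_\tau(\theta)\le\liminf f^K_\rho(\theta)+\eta$ for every real $\theta$. By (8),

$$
qf_\tau(\theta)+(1-q)\big(f_\tau(\theta')-\theta'\big)\le c_0+\eta\qquad\text{for all }\theta,\theta'\in\mathbb R .
$$

Thus $c(q)\le c_0+\eta$. Since $\eta$ is arbitrary, the theorem follows. ∎

### B.2. Proof of Theorem 3

Fix an integer $h\ge2$. For $0\le j<h$, set

$$
x_j=1-\Big(1-\frac jh\Big)^{3/2},\qquad p_j=L\,e^{-(1-x_j^2)L}.
$$

These probabilities tend to zero. Let $p_h=1-\sum_{j<h}p_j$. Independently, give each arm type $j$ with probability $p_j$. An arm of type $j$ has Bernoulli rewards of mean $2/3+jV/h$.

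For $0\le j\le h-2$, put

$$
t_j=\Big\lfloor\frac32nV\Big(1-\frac{j+1}h\Big)\Big\rfloor,\qquad y_j=\frac3{2h}\sqrt{1-\frac{j+1}h}.
$$

Then

$$
x_{j+1}-x_j=\int_{j/h}^{(j+1)/h}\frac32\sqrt{1-z}\,dz>y_j>0. \tag{9}
$$

Call an arm $i$ of type $j\le h-2$ *cheap* if $i\in B^*$ and $N_i\le t_j$. We show that the expected number of cheap arms is $o(r)$.

Choose an arm $i$ uniformly at random, and let $E=\{i\in B^*,N_i\le t_j\}$. Write $\mathbb P_j$ for probability conditional on arm $i$ having type $j$. Only $r$ arms belong to $B^*$, so

$$
\mathbb P_{j+1}(E)\le\frac r{Kp_{j+1}}\le e^{-x_{j+1}^2L}.
$$

Let $Q$ be the likelihood ratio of type $j$ to type $j+1$ for the first $t_j$ rewards of arm $i$. The two means tend to $2/3$ and differ by $V/h$. For fixed $a>1$, Taylor expansion and the identity $L=\frac32nV^3$ give

$$
\ln\mathbb E_{j+1}Q^a=(1+o(1))\,a(a-1)\,t_j\,\frac{9V^2}{4h^2}=\big(a(a-1)y_j^2+o(1)\big)L .
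$$

Take $a=x_{j+1}/y_j$, which exceeds $1$ by (9). By (7) and Hölder's inequality,

$$
\mathbb P_j(E)=\mathbb E_{j+1}[Q\mathbf 1_E]\le(\mathbb E_{j+1}Q^a)^{1/a}\,\mathbb P_{j+1}(E)^{1-1/a}\le e^{-(x_{j+1}-y_j)^2L+o(L)}.
$$

By (9), the expected number of cheap arms of type $j$ is therefore

$$
Kp_j\,\mathbb P_j(E)\le r\exp\big(\big[x_j^2-(x_{j+1}-y_j)^2\big]L+o(L)\big)=o(r).
$$

Every arm of $B^*$ that is not cheap satisfies

$$
\tfrac23N_i+n\big(\mu_i-\tfrac23\big)\ge nV(1-1/h).
$$

For types $j\le h-2$, this follows from $N_i>t_j$. For types $h-1$ and $h$, the second term suffices.

The number of arms of type $0$ is binomial with mean $rL$. By Chebyshev's inequality, it is at least $r$ with probability $1-o(1)$. The expected sum of the $r$ smallest means is thus $\frac23r+o(rV)$. All means are at least $2/3$, so (4) and (5) yield

$$
\mathbb E\mathcal L(B^*)\ge\mathbb E\sum_{i\in B^*}\Big(\tfrac23N_i+n\big(\mu_i-\tfrac23\big)\Big)-o(rnV)\ge\big(1-1/h-o(1)\big)\,rnV .
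$$

Apply Proposition 1 and let $h\to\infty$. ∎

## Appendix C. Proofs of upper bounds

### C.1. Proof of Theorem 2

*Proof of Lemma 1.* The payoff $qf_{\tau_b}(\theta)+(1-q)(f_{\tau_b}(\theta')-\theta')$ is continuous on $[-\infty,\infty]^J\times[-D,D]^2$. By the minimax theorem, it suffices to find, for each law of $(\theta,\theta')$, a boundary with expected payoff at most $c(q)+2\varepsilon$.

Take a rule within $\varepsilon$ of the infimum in (6). Replace its values above $D$ by $\infty$, and round the other values up to $\{\varepsilon,\dots,J\varepsilon\}$. For $|\theta|\le D$, the first change does not increase the loss, and the second adds at most $\varepsilon$. Hence some rule on this grid has the required expected payoff.

It remains to show that a boundary rule is optimal among grid rules. Let $G$ be the mixture of the laws of $\theta$ and $\theta'$ with weights $q$ and $1-q$. Up to an additive constant, the expected payoff is

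$$
\mathbb E\big[\tau\mathbf 1\{\tau<\infty\}-\theta\mathbf 1\{\tau=\infty\}\big],\qquad\theta\sim G .
$$

Given the path up to time $t$, with $X_t=x$, the posterior is proportional to $e^{\theta x-\theta^2t/2}G(d\theta)$. It depends only on $(t,x)$ and is stochastically increasing in $x$. The same is then true of the conditional law of $X_{t+\varepsilon}$.

Stopping at step $j$ costs $j\varepsilon$. The optimal costs of continuing are

$$
C_J(x)=-\mathbb E[\theta\mid X_{J\varepsilon}=x],\qquad C_j(x)=\mathbb E\big[\min\{(j+1)\varepsilon,\,C_{j+1}(X_{(j+1)\varepsilon})\}\mid X_{j\varepsilon}=x\big].
$$

By backward induction, each $C_j$ is nonincreasing. The optimal stopping set $\{x:C_j(x)\ge j\varepsilon\}$ is therefore a lower half-line, possibly empty or all of $\mathbb R$. ∎

Now fix an instance, labeled so that $\mu_1\ge\dots\ge\mu_K$, and let $\alpha,\beta\ge0$ be as in Lemma 1. Define all the indices $I_{i,j}$ from the full reward sequences, whether or not the policy reaches them. They are independent across arms, nonincreasing in $j$, and have atomless laws.

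Put $\zeta_i=(z_i-\mu_i)/\delta$. This variable is centered and sub-Gaussian, with variance proxy at most $1+1/(4t_0\delta^2)\le3/\varepsilon$. Every finite index satisfies

$$
|I_{i,j}-\mu_i-\delta\zeta_i|\le M\delta. \tag{10}
$$

Let $\rho_i(\lambda)$ be the number of pulls after which the index of arm $i$ is first at most $\lambda$. It is finite exactly when $I_i\le\lambda$, and it is then $O(n\delta)$. We need two more lemmas.

**Lemma 2.** *Uniformly in $i$ and $\lambda\in\mathbb R$, with $\theta=(\mu_i-\lambda)/\delta$,*

$$
\mathbb E\Big[\Big(\frac{\mu_i\rho_i(\lambda)}{n\delta}+\theta\Big)\mathbf 1\{I_i\le\lambda\}\Big]\le\min(\beta,\alpha+\theta)+2\varepsilon+o(1).
$$

*Proof.* The pilot pulls contribute at most $\varepsilon+o(1)$. Condition on the pilot and on $Z_i$. Let the *excess* be the amount by which the remaining conditional expectation exceeds $\min(\beta,\alpha+\theta)$. Note that this minimum is at least $\min(0,\theta)$. There are four cases.

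1. If $\theta+\zeta_i>M$, the index never falls to $\lambda$, and the value is $0$. A positive excess requires $\theta<0$. It is then at most $|\theta|$, and $|\zeta_i|\ge M+|\theta|$.

2. If $\theta+\zeta_i\le-M$, the index is at most $\lambda$ when the pilot ends, and the value is $\theta$. A positive excess requires $\theta>0$. Again it is at most $|\theta|$, and $|\zeta_i|\ge M+|\theta|$.

3. If $-M<\theta+\zeta_i\le M$ and $|\theta|>2M$, then $|\zeta_i|\ge|\theta|/2\ge M$. The blocks cost at most $2J\varepsilon+o(1)\le6M+o(1)$. The excess is at most $6M+|\theta|+o(1)\le8|\zeta_i|+o(1)$.

4. If $-M<\theta+\zeta_i\le M$ and $|\theta|\le2M=D$, the index falls to $\lambda$ at the first block $j\le J$ with $j\varepsilon(\bar y_{ij}-\lambda)/\delta\le b_j$, if there is one.

Consider the last case. Outside an event of probability $o(1)$, whose contribution is $o(1)$, the estimates $u_i$ and $\hat v_i$ are within $\sqrt\delta$ of the true mean and variance. The noisy observations then have variance $4/(27w_i)+o(1)$ and bounded third absolute moments. Thus $j\varepsilon(\bar y_{ij}-\lambda)/\delta$ is a random walk in $j$, whose increments have mean $\theta\varepsilon$ and variance $\varepsilon+o(1)$.

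By the Berry–Esseen theorem, the distribution function of an increment is uniformly within $o(1)$ of that of $N(\theta\varepsilon,\varepsilon)$. When the other increments are fixed, the event of first crossing at a given block restricts the remaining increment to an interval. Replacing the $J$ increments by normal ones, one at a time, therefore changes the probability of this event by $o(1)$, uniformly in $b$ and $\theta$.

Each block costs $\mu_i\ell_i/(n\delta)\le\varepsilon+o(1)$. The conditional value is consequently at most $f(\theta)+o(1)$. Since $f(\theta)\le\min(\beta,\alpha+\theta)$, the excess is at most $o(1)$.

Over all four cases, the expected excess is at most

$$
8\,\mathbb E\big[|\zeta_i|\mathbf 1\{|\zeta_i|\ge M\}\big]+o(1)\le\frac{8\,\mathbb E\zeta_i^2}M+o(1)\le\varepsilon+o(1).\qquad∎
$$

Let $I_{(1)}>\dots>I_{(K)}$ be the ordered final indices, and let $B$ be the $r$ arms with the smallest final indices.

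**Lemma 3.** $\mathbb E\big[\,|B\cap[m]|\,(I_{(m)}-I_{(m+1)})\big]=O(\delta\sqrt K)$.

*Proof.* Let $S_x=\#\{i\le m:I_i\le x\}$ and $S'_x=\#\{i>m:I_i>x\}$. These counts are independent. They are equal exactly when $I_{(m+1)}\le x<I_{(m)}$, and their common value is then $|B\cap[m]|$. The expectation in the lemma is therefore

$$
\int_{\mathbb R}\mathbb E\big[S_x\mathbf 1\{S_x=S'_x\}\big]\,dx .
$$

Take $x=\mu_m-y\delta$ with $y\ge0$. For $i\le m$, (10) gives

$$
\mathbb P(I_i\le x)\le\mathbb P(\zeta_i\le M-y),\qquad \mathbb P(I_i>x)\ge\mathbb P(\zeta_i>M)\ge p_*.
$$

Here $p_*>0$ depends only on $\varepsilon$, because $\zeta_i$ is a standard normal plus an independent centered variable of bounded variance. Hence $\operatorname{Var}S_x\ge p_*\mathbb ES_x$.

By the Berry–Esseen theorem, every atom of a sum of independent Bernoulli variables with total variance $v$ has mass $O((1+v)^{-1/2})$. Expand $S_x$ as a sum of indicators, and apply this bound with each indicator removed in turn. This gives

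$$
\mathbb E\big[S_x\mathbf 1\{S_x=S'_x\}\big]=O\Big(\frac{\mathbb ES_x}{\sqrt{1+\operatorname{Var}S_x}}\Big)=O\Big(\sqrt{K\max_i\mathbb P(\zeta_i\le M-y)}\Big).
$$

The sub-Gaussian tails show that the integral over $x\le\mu_m$ is $O(\delta\sqrt K)$. For $x>\mu_m$, use the same argument with $S'_x$ and upper tails. ∎

*Proof of Theorem 2.* Let $\Lambda_i$ be the $m$-th largest final index among the arms other than $i$. It is independent of arm $i$. It equals $I_{(m)}$ for $i\in B$ and $I_{(m+1)}$ for $i\notin B$. Almost surely, $i\in B$ if and only if $I_i\le\Lambda_i$.

Once the index of arm $i$ is below $\Lambda_i$, there are $m$ other arms whose indices stay above it forever. Therefore

$$
N_i\le\rho_i(\Lambda_i)\qquad\text{for }i\in B. \tag{11}
$$

**Regret from idle periods.** In each period, the idle arms outside $B$ are as numerous as the pulled arms in $B$. Match them in pairs $(j,i)$, with $j\notin B$ idle and $i\in B$ pulled. By (11), there are $O(Kn\delta)$ pairs over all periods.

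In at most $Kt_0$ pairs, arm $i$ is in its pilot. The expected number of pairs containing an arm with $|\zeta|>\delta^{-1/2}$ is at most $2nKe^{-\varepsilon/(6\delta)}=o(Kn\delta)$. For these two kinds of pair, use $\mu_j\le\mu_i+1$.

In every other pair, the index of $i$ is finite and at least that of $j$. Then (10) gives $\mu_j\le\mu_i+2M\delta+2\sqrt\delta$. Summing over all pairs,

$$
\mathbb E\sum_{j\notin B}\mu_j(n-N_j)\le\mathbb E\sum_{i\in B}\mu_i\rho_i(\Lambda_i)+(\varepsilon+o(1))Kn\delta. \tag{12}
$$

**Regret from selection.** Put $\theta_i=(\mu_i-\Lambda_i)/\delta$. The two possible values of $\Lambda_i$ give

$$
\Delta(B)=\delta\sum_{i\in B}\theta_i-\delta\sum_{i>m}\theta_i+|B\cap[m]|\,\big(I_{(m)}-I_{(m+1)}\big).
$$

Combining this identity with (4), (12) and Lemma 3, we obtain

$$
\frac{\mathbb E\mathcal L(B)}{n\delta}\le\sum_{i=1}^K\mathbb E\Big[\Big(\frac{\mu_i\rho_i(\Lambda_i)}{n\delta}+\theta_i\Big)\mathbf 1\{I_i\le\Lambda_i\}-\theta_i\mathbf 1\{i>m\}\Big]+(\varepsilon+o(1))K .
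$$

Condition on $\Lambda_i$ and apply Lemma 2. The $i$-th term is at most $\beta+2\varepsilon+o(1)$ for $i\le m$, and at most $\alpha+2\varepsilon+o(1)$ for $i>m$. By Lemma 1, the right side is at most $K(c(q)+5\varepsilon+o(1))$. Proposition 1 completes the proof, since $\xi=o(Kn\delta)$. ∎

### C.2. Proof of Theorem 4

Let $u$ be the larger of $1/2$ and the $hr$-th smallest mean. Let $\sigma_i^2$ be the variance of arm $i$. Since $\sigma_i^2\le\mu_i(1-\mu_i)$, all but at most $hr$ arms satisfy $\sigma_i^2\le u(1-u)$. Note also that $L/t_0\le h^2V^2\to0$.

**Regret from idle periods.** The set $P$ minimizes the sum of the pilot averages among sets of size $hr$. Compare it with the $hr$ arms of smallest mean, and use the sub-Gaussian maximal inequality as in Appendix A. This gives

$$
\mathbb E\sum_{i\in P}\mu_i\le hr\Big(u+\sqrt{\frac{L+1}{2t_0}}\Big)=hr\,(u+o(1)).
$$

The length $\omega$ is independent of $P$. Since $\mathbb E\kappa^2=(h+1)(2h+1)/6$, we have $\mathbb E\omega=(\frac12+O(1/h)+o(1))nV$, with an absolute constant in $O(1/h)$. Hence

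$$
\mathbb E\sum_{j\notin B}\mu_j(n-N_j)\le2t_0r+\frac{\mathbb E\omega}h\,\mathbb E\sum_{i\in P}\mu_i\le\Big(\frac u2+O(1/h)+o(1)\Big)rnV. \tag{13}
$$

**Regret from selection.** For independent standard normals $Z_i$ and $s\ge0$, define

$$
\Phi(s)=\min_{|B'|=r}\Big\{s\Delta(B')+\sum_{i\in B'}\sigma_iZ_i\Big\}.
$$

Taking $B'$ to be the $r$ worst arms shows that $\mathbb E\Phi(s)\le0$.

Put $y=\sqrt{2u(1-u)L}$. If $\sigma_i^2\le u(1-u)$, then $\mathbb E(\sigma_iZ_i-y)^+\le e^{-L}=r/K$. For every other arm, this expectation is at most $1$. By the symmetry of the $Z_i$,

$$
-\mathbb E\Phi(0)\le ry+\sum_i\mathbb E(\sigma_iZ_i-y)^+\le ry+(h+1)r. \tag{14}
$$

Let $s_j=j\sqrt{t_0}$, and let $B_j$ be the set discarded when $\kappa=j$. For this fixed $j$, apply the Gaussian coupling independently to each arm. It expresses the sum of the arm's $s_j^2$ new rewards as $s_j^2\mu_i+s_j\sigma_iZ_i+e_i$.

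Let $\mathcal E$ be the sum of the $r$ largest values of $|e_i|$. By Jensen's inequality,

$$
\exp\big(a_0\,\mathbb E\mathcal E/r\big)\le\frac1r\sum_i\mathbb Ee^{a_0|e_i|}\le\frac Kr\,(1+h^2t_0).
$$

It follows that

$$
\frac{\mathbb E\mathcal E}{s_j}\le\frac{r\big(L+\ln(1+h^2t_0)\big)}{a_0\sqrt{t_0}}=o(r\sqrt L).
$$

The set $B_j$ minimizes the sum of the observed rewards, and it is also a candidate in the minimum defining $\Phi(s_{j-1})$. These two facts give

$$
s_j\Delta(B_j)+\sum_{i\in B_j}\sigma_iZ_i\le\Phi(s_j)+\frac{2\mathcal E}{s_j},\qquad s_{j-1}\Delta(B_j)+\sum_{i\in B_j}\sigma_iZ_i\ge\Phi(s_{j-1}).
$$

Subtract and take expectations:

$$
\sqrt{t_0}\;\mathbb E\Delta(B_j)\le\mathbb E\Phi(s_j)-\mathbb E\Phi(s_{j-1})+o(r\sqrt L).
$$

These expectations do not depend on the coupling chosen for $j$, so the inequalities telescope. Using (14) and $\sqrt L/(h\sqrt{t_0})\le V$, we get

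$$
\mathbb E\Delta(B)=\frac1h\sum_{j=1}^h\mathbb E\Delta(B_j)\le\big(\sqrt{2u(1-u)}+o(1)\big)\,rV. \tag{15}
$$

Finally, $u/2+\sqrt{2u(1-u)}\le1$, because

$$
(1-u/2)^2-2u(1-u)=(1-3u/2)^2\ge0 .
$$

Substituting (13) and (15) into (4) and applying Proposition 1 proves the theorem. ∎

## Appendix D. Auxiliary results

### D.1. Proof of Proposition 2

For a rule $\tau$, write $\beta_\tau=\sup_\theta f_\tau(\theta)$ and $\alpha_\tau=\sup_\theta(f_\tau(\theta)-\theta)$. Note that

$$
f_\tau(\theta)-\theta=\mathbb E_\theta\big[\tau\mathbf 1\{\tau<\infty\}\big]-\theta\,\mathbb P_\theta(\tau=\infty). \tag{16}
$$

Define $d$ by $qd^3=2\sqrt e$, so that $d\to\infty$ as $q\to0$. The first limit in (3) is equivalent to $c(q)\sim3d^{-2}$.

**Upper bound as $q\to0$.** Let $H=1/d$, and use the following rule, which never stops after time $H$.

- With probability $1-d^{-3/2}$, stop at the first $t\le H$ with $X_t\le td/2-1/(2d)$.
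- With probability $d^{-3/2}$, stop at time $H$ if $X_H\le d^{-1/4}$.

Under $\mathbb P_\theta$, the line in the first branch is ever reached with probability at most $e^{1/2-\theta/d}$, and $\theta e^{1/2-\theta/d}\le de^{-1/2}$. In the second branch, $\theta$ times the stopping probability is at most $d^{3/4}+\sqrt d$. Hence $\beta_\tau\le(e^{-1/2}+o(1))d$.

For $\theta\ge d^{3/4}$, the second branch gives $\theta\,\mathbb P_\theta(\tau=\infty)\ge d^{-3/4}/2\ge H$ for large $d$. So (16) is nonpositive.

For $\theta<d^{3/4}$, the mean hitting time of the line bounds the first term of (16) by

$$
\frac{1/(2d)}{d/2-d^{3/4}}+d^{-3/2}H=(1+o(1))d^{-2}.
$$

The term $-\theta\,\mathbb P_\theta(\tau=\infty)$ is positive only if $\theta<0$. For large $d$, never stopping requires $X_H>d^{-1/4}$ in both branches. This term is therefore at most

$$
|\theta|\exp\Big(-\frac{\sqrt d}2-\frac{\theta^2}{2d}\Big)=o(d^{-2}),
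$$

uniformly in $\theta<0$. Thus $\alpha_\tau\le(1+o(1))d^{-2}$, and $c(q)\le(3+o(1))d^{-2}$.

**Lower bound as $q\to0$.** Let $\tau$ be a rule and put $x=\alpha_\tau d^2$. By the upper bound, we may assume that $x\le4$. Taking $\theta=-1$ in (16) gives $\mathbb E_{-1}\min(\tau,1)\le\alpha_\tau$. In particular, $\mathbb P_{-1}(\tau<1)\to1$.

The relative entropy of $\mathbb P_{-1}$ with respect to $\mathbb P_{d-1}$, for the path stopped at $\min(\tau,1)$, is $\frac12d^2\,\mathbb E_{-1}\min(\tau,1)\le x/2$. The data-processing inequality for the event $\{\tau<1\}$ then gives $\mathbb P_{d-1}(\tau<1)\ge e^{-x/2}-o(1)$. Since $\beta_\tau\ge(d-1)\,\mathbb P_{d-1}(\tau<1)$,

$$
q\beta_\tau+(1-q)\alpha_\tau\ge\big(2e^{(1-x)/2}+x-o(1)\big)d^{-2}\ge(3-o(1))d^{-2}.
$$

A nonnegative concave function that is positive near $0$ is positive throughout $(0,1)$. Hence $\gamma>0$.

**The limit $q\to1$.** Take any sequence $q_k\to1$. By (1), for each $k$ we can choose $K,m,n$ such that $n/L\ge k$ and both ratios

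$$
\frac{\mathrm{Reg}^*}{\gamma(q_k)n^{2/3}}\qquad\text{and}\qquad\frac{r/K}{1-q_k}
$$

are within $1/k$ of $1$. Formula (2) applies along this sequence and gives the second limit in (3). ∎

### D.2. Proof of Proposition 3

Let $\bar t=\lceil(T/r)^{2/3}\rceil$. The upper confidence bound of $m$-ADA-ETC is the empirical mean plus a bonus. The bonus is positive and strictly decreasing for pull counts below $\bar t$, and it is zero from $\bar t$ on.

Give the arms distinct deterministic rewards in $[1-\eta,1]$. For sufficiently small $\eta$, the policy prefers arms with fewer pulls until every arm has $\bar t$ pulls, and its stopping condition cannot hold before then. Since $K\bar t\le T$, every arm is pulled at least $\bar t$ times.

The $m$ largest totals therefore sum to at most $T-r\bar t$, so the regret is at least $r\bar t/m-\eta n$. Letting $\eta\to0$ gives the bound $r\bar t/m\ge(r/m)^{1/3}n^{2/3}$. ∎
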